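# Stochastic Random Search without Paying for Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization when each fresh minibatch reveals one bit: which of two points has the lower empirical loss. Chayti, El Bakkali El Kadi, Saadi and Jaggi showed that random search reaches an $\varepsilon$-stationary point with $O(dL_0F_0\sigma^2/\varepsilon^4)$ evaluations when every sample is $(L_0,L_1)$-smooth. We remove sample smoothness, allow heavy-tailed noise, and replace $L_0$ in the leading term, up to logarithms, by the negative curvature of the objective. The leading term drops to $\tilde O(d\varepsilon^{-7/2})$ with a Lipschitz Hessian, to $\tilde O(d\varepsilon^{-10/3})$ with Lipschitz third derivatives, and to $\tilde O(d\varepsilon^{-2})$ under convexity. For Goldstein stationarity we obtain $\tilde O(d\delta^{-1}\varepsilon^{-3})$, which matches the lower bound for methods that see function values.

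## 1 Introduction

Zeroth-order methods optimize a function without access to its derivatives. Some build gradient estimates from numerical differences. Others, such as the Stochastic Three Points method [1], only ask which trial point is better.

Chayti et al. [2] analyze the second approach for $f=\mathbb E f_\xi$. Their method compares $x\pm\eta s$ on a fresh minibatch and moves to the winner. Their main theorem gives $O(dL_0F_0\sigma^2/\varepsilon^4)$ evaluations for smooth samples with gradient variance $\sigma^2$ and initial gap $F_0$. They leave weaker smoothness and heavy tails open, and they explain why classical momentum does not transfer to this setting.

With gradient estimates, faster rates come from regularization, extrapolation or averaging. All three use magnitudes. A sign carries no magnitude, and its bias depends on an unknown noise law. We show that the faster rates are nevertheless attainable from one sign per minibatch, with a leading term linear in the dimension.

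## 2 Related Work

**Exact comparisons.** Karabag et al. [3] and Zhang and Li [4] recover gradient directions by comparisons and use them as cutting planes. Wang et al. [5] reach a stationary point with $\tilde O(d^2\varepsilon^{-3/2})$ exact comparisons when the Hessian is Lipschitz.

**Noisy comparisons.** The closest work is [2], which improves the $O(d^3\varepsilon^{-6})$ bound of [6]. Later papers assume a margin or confidence model [7] or a link function [8], or study the estimation of first-order information from noisy comparisons [9]. We assume only a moment bound on the gradient noise.

**Methods that see magnitudes.** With stochastic gradients, improved rates are known under convexity or weak convexity [10] and under higher-order smoothness [11]. With function values, Kornowski and Shamir [12] obtain $O(d\delta^{-1}\varepsilon^{-3})$ for Goldstein stationarity, and Xia and Yuan [13] prove matching lower bounds. Variance reduction gives $O(d\varepsilon^{-3})$ [14], but uses values, smooth samples and sample reuse. None of these is available here.

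**Techniques we borrow.** Marsden et al. [15] observed that a cut needs to be accurate only in one fixed direction. We build such cuts from signs by combining ratio bisection [4] with multilevel Monte Carlo [16]. Turning a failure of convexity into descent, including the gain from third derivatives, is due to Carmon et al. [17]. Hinder [18] combined this idea with cutting planes. Cutting planes and bisection for Goldstein stationarity appear in [19] and [20]. Our noise lemma uses the Maurey–Pisier rotation argument, in the spirit of [21].

**Our contribution in context.**

- **Average smoothness.** The algorithm of [2] keeps its rate without sample smoothness, and it tolerates heavy tails (Theorem 4.1).
- **Faster rates from the same oracle.** A new method replaces $L_0$ by the negative curvature of $f$. It also lowers the exponent $4$ under higher-order smoothness (Theorem 4.2, our main result).
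- **Nonsmooth objectives.** Signs achieve the optimal value-based rate for Goldstein stationarity, up to logarithms (Theorem 5.1 and Corollary 5.2).

## 3 General Algorithmic Framework

Let $d\ge2$, $f(x)=\mathbb E f_\xi(x)$ and $f(x_0)-\inf f\le F_0$ with $F_0>0$. A *comparison* of $x$ and $y$ with batch size $b$ draws fresh i.i.d. samples and returns only
$$\operatorname{sign}\Big(\frac1b\sum_{j=1}^b\big(f_{\xi_j}(x)-f_{\xi_j}(y)\big)\Big),\qquad \operatorname{sign}(0)=1.$$
It costs $2b$ evaluations. We write $\mathrm{Calls}$ for the expected total cost. As in [2], problem constants are known to the algorithm.

### 3.1 Smoothness and noise assumptions

**Assumption 1 (Smoothness of the mean).** For some $L_0>0$, $L_1\ge0$ and all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

**Assumption 2 (Gradient noise).** Each $f_\xi$ is locally Lipschitz. For some $p\in(1,2]$ and almost every $x$, we have $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^p\le\sigma^p$.

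Put $q=p/(p-1)\ge2$. The hypotheses of the sample-smoothness theorem of [2] imply both assumptions with $p=q=2$.

Our new methods stay in the ball $\mathcal B=B(x_0,100F_0/\varepsilon)$. Let $G\ge\varepsilon$ bound $\|\nabla f\|$ on $\mathcal B$. Then $\nabla f$ is $L$-Lipschitz on $\mathcal B$ with $L=L_0+L_1G$. Assumption 1 always supplies a $G$ that is polynomial in the parameters (Appendix A).

For a method with $T$ outer iterations, set
$$Z=2+dT+\frac G\varepsilon+\frac{LF_0}{\varepsilon^2},\qquad \Lambda=\lceil C_\Lambda\log Z\rceil,\qquad \alpha=\frac\varepsilon{\Lambda^2},$$
$$W=\Big(\frac\sigma\varepsilon\Big)^q+\min\Big\{d,\frac{G^2}{\varepsilon^2}\Big\},$$
where $C_\Lambda$ is a large absolute constant. The notation $\tilde O$ hides constants and powers of $\Lambda$ that depend only on $p$. "With high probability" (w.h.p.) means failure probability at most $\mathrm{poly}(Z,\Lambda)e^{-c\Lambda}$, for an absolute polynomial and an absolute $c>0$.

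### 3.2 Random directions

Write $e_\xi=f_\xi-f$, and let $\|\cdot\|_p$ denote the $L^p$ norm over $\xi$. A random direction sees only a $1/\sqrt d$ fraction of the noise, even when the samples are nonsmooth.

**Lemma 3.1 (Noise of a difference).** We have $\|e_\xi(x)-e_\xi(y)\|_p\le\sigma\|x-y\|$. For $s$ uniform on the unit sphere, $\mathsf n(s)=\|e_\xi(x+hs)-e_\xi(x-hs)\|_p$ satisfies
$$\mathbb E\,\mathsf n(s)\le 5h\sigma/\sqrt d,\qquad\text{and w.h.p.}\quad \mathsf n(s)\le7h\sigma\sqrt{\Lambda/d}.$$

We use three elementary routines.

- $\mathrm{Vote}_\theta(x,y)$ is the majority of $2\Lambda+1$ comparisons with batch size $1+\lfloor(\Lambda\sigma/\theta)^q\rfloor$.
- $\mathrm{Test}_\theta(y,v)$ is $\mathrm{Vote}_\theta(y+hv/\|v\|,\ y-hv/\|v\|)$ with $h=\min\{F_0/\varepsilon,\ \theta/(L\sqrt d)\}$.
- $\mathrm{Best}$ runs a knockout tournament with $\mathrm{Vote}_{\alpha/\Lambda}$, advancing the point reported to be lower.

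**Lemma 3.2 (Reliability).** Each of the following holds w.h.p.

1. $\mathrm{Vote}_\theta(x,y)=\operatorname{sign}(f(x)-f(y))$, unless $|f(x)-f(y)|\le\theta\|x-y\|$.
2. If $v\neq0$ has a rotation-invariant law, then $\mathrm{Test}_\theta(y,v)=\operatorname{sign}\langle\nabla f(y),v\rangle$, unless $|\langle\nabla f(y),v\rangle|\le\theta\|v\|/\sqrt d$.
3. On $\mathrm{poly}(Z,\Lambda)$ points in a ball of radius $r$, Best returns a point whose value is within $2\alpha r$ of the smallest.

### 3.3 Algorithm

The first routine measures the gradient in units of one directional derivative. Many directions are measured with small batches, and a few are corrected with large ones.

**Algorithm 1: $\mathrm{Sketch}(y)$.** Let $\theta_\ell=2^\ell\alpha/\Lambda^3$, $J=\lceil\log_2(G/\theta_0)\rceil$ and $\pi_\ell=\min\{1,4^\ell/d\}$.

1. Draw independent uniform unit vectors $s_1,\dots,s_\Lambda$ and set $s^*=s_1$. For $j=2,\dots,\Lambda$, replace $s^*$ by $s_j$ if $\mathrm{Test}_{\theta_0}(y,s_j-s^*)=1$.
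2. Draw a uniformly random orthonormal basis $u_1,\dots,u_d$.
3. For $0\le\ell\le J$, define $t_{i,\ell}$ by bisection of $[-\Lambda,\Lambda]$. At midpoint $t$, keep the upper half if $\mathrm{Test}_{\theta_\ell}(y,u_i-ts^*)=1$, and the lower half otherwise. Once the length is at most $\theta_0/G$, take the lower endpoint. Set $t_{i,J+1}=0$.
4. Draw independent $\chi_{i,\ell}\sim\mathrm{Bernoulli}(\pi_\ell)$ and return
$$a=\sum_{i=1}^d\sum_{\ell=0}^J\frac{\chi_{i,\ell}}{\pi_\ell}\,(t_{i,\ell}-t_{i,\ell+1})\,u_i.$$
Each $t_{i,\ell}$ is computed only if this sum needs it, and at most once.

**Algorithm 2: $\mathrm{Step}(x,r)$.** Start with $K_1=B(x,r)$.

1. For $n=1,\dots,d\Lambda$, let $y_n$ be the centroid of $K_n$, let $a_n=\mathrm{Sketch}(y_n)$, and set
$$K_{n+1}=\{z\in K_n:\langle a_n,z-y_n\rangle<0\}.$$
Stop early if this set is empty.
2. Return $x^+=\mathrm{Best}(y_1,y_2,\dots)$.

### 3.4 Scale invariance

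Comparisons cannot distinguish the samples from a common positive multiple of them. A cutting plane is also unchanged by positive scaling, so an estimate up to an unknown factor suffices.

**Lemma 3.3 (Sketch).** $\mathrm{Sketch}(y)$ has expected cost $\tilde O(W)$. Let $g=\nabla f(y)$ and $\lambda=\langle g,s^*\rangle$. If $\|g\|>\alpha$, then for each fixed $v$, w.h.p.
$$\lambda>0\qquad\text{and}\qquad|\langle\lambda a-g,v\rangle|\le\alpha\|v\|.$$

The noise term in this cost is that of testing one known direction, although the routine does not know $v$.

### 3.5 General descent bound

Define the convexity defect and the expected rate of progress by
$$D(y,z)=f(y)+\langle\nabla f(y),z-y\rangle-f(z),\qquad P(x,r)=\frac{f(x)-\mathbb Ef(\mathrm{Step}(x,r))}r.$$

**Lemma 3.4 (Descent bound).** $\mathrm{Step}(x,r)$ has expected cost $\tilde O(dW)$. For each fixed $z\in B(x,r)$, w.h.p.
$$f(x^+)\le f(x)+2\alpha r,\qquad f(x^+)\le f(z)+\max_nD(y_n,z)+6\alpha r.\tag{1}$$
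Moreover $P(x,r)\ge-3\alpha$. If $\nabla f$ is $M$-Lipschitz on $B(x,r)$, then
$$\|\nabla f(x)\|\le P(x,r)+3Mr+7\alpha.\tag{2}$$

## 4 Stationary Points from Subsampled Comparisons

### 4.1 Case I: Average smoothness

We first consider the algorithm of [2], which moves from $x_t$ to the winner of one comparison between $x_t\pm\eta s_t$. Here $s_t$ is uniform on the unit sphere.

**Theorem 4.1 (No sample smoothness).** Under Assumptions 1 and 2, take
$$\eta=\frac{\varepsilon}{4\sqrt d\,(L_0+L_1\varepsilon)},\qquad b=1+\Big\lfloor\Big(\frac{80\sigma}\varepsilon\Big)^q\Big\rfloor,\qquad T=\Big\lceil\frac{16dF_0(L_0+L_1\varepsilon)}{\varepsilon^2}\Big\rceil.$$
Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\varepsilon$, with $\mathrm{Calls}=2bT$.

For $p=2$ this is the bound of [2], with no logarithmic loss.

### 4.2 Case II: Lower curvature or higher-order smoothness

Suppose that one of the following holds.

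- **(C1)** For some $\rho_0\in[0,L_0]$, $\rho_1\in\{0,L_1\}$ and all $y,z$, we have $D(y,z)\le\frac12(\rho_0+\rho_1\|\nabla f(y)\|)\|z-y\|^2$.
- **(C2)** The Hessian of $f$ is $H_2$-Lipschitz.
- **(C3)** The third derivative of $f$ is $H_3$-Lipschitz.

Condition (C1) is no extra restriction, since Assumption 1 implies it with $(\rho_0,\rho_1)=(L_0,L_1)$. Convex functions satisfy it with $(0,0)$. In the three cases, respectively, define
$$\mathcal T=1+F_0\Big(\frac{\rho_0}{\varepsilon^2}+\frac{\sqrt{\rho_1L_0}}{\varepsilon^{3/2}}+\frac{\rho_1}\varepsilon\Big),\qquad \mathcal T=1+\frac{F_0H_2^{1/2}}{\varepsilon^{3/2}},\qquad \mathcal T=1+\frac{F_0H_3^{1/3}}{\varepsilon^{4/3}}.$$

A long step can make little progress even when the gradient at its starting point is large. To find a small gradient, we repeatedly replace a step by two half steps and follow one of them at random. If the half steps outperform the full step, they expose negative curvature, which we use to descend.

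**Algorithm 3: Multiscale random search.** Let $r_j=2^{-j}\delta$, and let $m\ge1$ be the least integer with $Lr_m\le\alpha$. For $t=0,\dots,T-1$, set $z_0=x_t$ and do the following.

1. For $j=0,\dots,m-1$, with fresh randomness in each call:
   - Run $z_j^+=\mathrm{Step}(z_j,r_j)$, and call its centroids $y_{j,n}$.
   - Run $z_j'=\mathrm{Step}(z_j,r_{j+1})$ and then $w_j=\mathrm{Step}(z_j',r_{j+1})$.
   - Choose $z_{j+1}\in\{z_j,z_j'\}$ by a fair coin.
2. Record $\hat x_t=z_m$.
3. Let $x_{t+1}$ be Best of $z_0^+$ and all the points
$$w_j+\tau\frac{y_{j,n}-w_j}{\|y_{j,n}-w_j\|},\qquad y_{j,n}\ne w_j,\quad\tau\in\{0,\pm6\delta,\pm12\delta\}.$$

**Theorem 4.2 (Main result).** Suppose Assumptions 1 and 2 and one of (C1)–(C3) hold. Run Algorithm 3 with $T=\lceil C_T\mathcal T\rceil$ and $\delta=4F_0/(\varepsilon T)$, where $C_T$ is a large absolute constant. Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\hat x_t)\|\le\varepsilon,\qquad \mathrm{Calls}=\tilde O\Big(d\,\mathcal T\Big[\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}+\min\Big\{d,\frac{G^2}{\varepsilon^2}\Big\}\Big]\Big).$$

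### 4.3 Significance of the results

**Rates.** Let $p=2$, and suppose $\varepsilon\le\sigma/\sqrt d$ or $G=O(\sigma)$, so that $W=O(\sigma^2/\varepsilon^2)$. The dominant terms are as follows.

| Setting | Bound of [2] (smooth samples) | Theorem 4.2 (up to logarithms) |
|---|---|---|
| General, $\rho_0\le L_0$ | $d\sigma^2F_0L_0/\varepsilon^4$ | $d\sigma^2F_0\rho_0/\varepsilon^4$ |
| Lipschitz Hessian | same | $d\sigma^2F_0H_2^{1/2}/\varepsilon^{7/2}$ |
| Lipschitz third derivative | same | $d\sigma^2F_0H_3^{1/3}/\varepsilon^{10/3}$ |
| Convex | same | $d\sigma^2/\varepsilon^2$ |

In the last three rows, and in the first when $\rho_1=0$, the constants $L_0$ and $L_1$ enter only through logarithms.

**Optimality.** Xia and Yuan [13] consider finite sums with $H$-Lipschitz $\nabla f$ and $\mathbb E\,\mathrm{Lip}(f_\xi)^2\le G^2$. Put $B=\min\{F_0H,G^2\}$ and assume, for suitable absolute constants,
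$$\varepsilon^2\le c_0B,\qquad d\ge C\,(B/\varepsilon^2)\log(2+BG^2/\varepsilon^4).\tag{3}$$
They prove that finding an $\varepsilon$-stationary point with probability $2/3$ takes $\Omega(dG^2B/\varepsilon^4)$ expected evaluations, even with values and sample reuse. Their class satisfies our hypotheses with $\sigma=G$ and $\rho_0=H$. Hence the first row is optimal up to logarithms when (3) holds and $F_0\rho_0\le\sigma^2$.

## 5 Nonsmooth Case and Goldstein Stationarity

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ on $B(x,\delta)$. Write $\|\nabla f(x)\|_\delta=\operatorname{dist}(0,\partial_\delta f(x))$. We now place the cuts in the space of directions. Let $m$ be as in Algorithm 3.

**Algorithm 4: One iteration from $x=x_t$.**

A *probe* of $w\in B(0,1)$ halves the interval $[0,\delta]$ a total of $m$ times. Each time, it runs $\mathrm{Vote}_\alpha(x+\tau'w,x+\tau w)$ on both halves $[\tau,\tau']$. It keeps a half with answer $+1$ if there is one, and a uniformly random half otherwise. It returns $x+\tau w$, where $\tau$ is the final left endpoint.

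Start with $K_1=B(0,1)$. For $n=1,\dots,d\Lambda$, while $K_n$ is nonempty:

1. Let $w_n$ be the centroid of $K_n$. Take $\Lambda$ independent probes $y^k$ of $w_n$, and set $a^k=\mathrm{Sketch}(y^k)$.
2. If $\langle a^k,w_n\rangle\ge0$ for some $k$, set $a=a^k$. Otherwise set $a=\frac1\Lambda\sum_ka^k/|\langle a^k,w_n\rangle|$.
3. Set $K_{n+1}=\{w\in K_n:\langle a,w-w_n\rangle<0\}$.

Finally, let $x_{t+1}$ be Best of the points $x+\delta w_n$.

**Theorem 5.1 (Goldstein stationarity).** Under Assumptions 1 and 2, let $0<\delta\le F_0/\varepsilon$ and $T=\lceil80F_0/(\delta\varepsilon)\rceil$. Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_\delta\le\varepsilon,\qquad\mathrm{Calls}=\tilde O\Big(\frac{dF_0W}{\delta\varepsilon}\Big).$$

The dependence on smoothness is logarithmic. It can therefore be removed by a small change in how minibatches are formed.

**Corollary 5.2 (No smoothness).** Assume only $\mathbb E\,\mathrm{Lip}(f_\xi)^p\le G^p$, and let $\varepsilon\le G$ and $\delta\le F_0/\varepsilon$. Give each sample in a minibatch its own independent shift, uniform in $B(0,\min\{\delta/2,F_0/G\})$ and common to the two compared points. Then the guarantee of Theorem 5.1 is attained with
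$$\mathrm{Calls}=\tilde O\Big(\frac{dF_0}{\delta\varepsilon}\Big(\frac G\varepsilon\Big)^{\frac p{p-1}}\Big).$$

**Discussion.** For $p=2$ this is $\tilde O(dF_0G^2/(\delta\varepsilon^3))$, the rate that [12] obtains from values. It matches the lower bound of [13], which holds when $B=F_0\varepsilon/\delta$ is at most $G^2$ and satisfies (3).

## 6 Limitations, Future Work, and Conclusion

**Limitations.** We count oracle evaluations only. Algorithms 2–4 use centroids and large logarithmic factors, so they lack the simplicity of plain random search. When the noise is small, the second term of $W$ can make Theorem 4.1 the better bound. We prove no lower bounds under (C2) or (C3).

**Future work.** Two natural questions are whether derivatives beyond the third help at a cost linear in $d$, and whether Corollary 5.2 holds without the shifts.

**Conclusion.** One bit per fresh minibatch suffices to exploit convexity and higher-order smoothness, and to reach the optimal nonsmooth rate. Neither smooth samples nor a known noise law is needed.

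## References

[1] E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.

[2] E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, M. Jaggi. Stochastic optimization with random search. arXiv:2510.15610.

[3] M. Karabag, C. Neary, U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. *AAAI*, 2021.

[4] C. Zhang, T. Li. Comparisons are all you need for optimizing smooth functions. Preprint, 2024.

[5] H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082.

[6] S. Boucherouite, G. Malinovsky, P. Richtárik, E. Bergou. Minibatch stochastic three points method for unconstrained smooth minimization. *AAAI*, 2024.

[7] T. El Bakkali, R. Bouftini, Q. Zhang, O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166.

[8] E. M. Chayti, T. El Bakkali, O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons. arXiv:2602.05622.

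[9] Q. Chen, K. Scheinberg, Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941.

[10] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[11] C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488.

[12] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[13] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[14] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[15] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

[16] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

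[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty". *ICML*, 2017.

[18] O. Hinder. Cutting plane methods can be extended into nonconvex optimization. *COLT*, 2018.

[19] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[20] M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

[21] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

[22] T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

# Supplementary Materials

## A Preliminaries

**Classical facts.** Besides the Hoeffding and Bernstein inequalities, we use the following.

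- *von Bahr–Esseen.* The average of $b$ i.i.d. copies of a centered variable $X$ has $L^p$ norm at most $2b^{-1/q}\|X\|_p$.
- *Grünbaum.* A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- *Lévy.* If $s$ is uniform on the sphere and $\phi$ is $1$-Lipschitz, then $\Pr(|\phi(s)-\mathbb E\phi(s)|>t)\le2e^{-cdt^2}$.
- *Projections.* For a unit vector $v$, we have $\mathbb E|\langle v,s\rangle|\ge\sqrt{2/(\pi d)}$. The second moment is $1/d$ and the fourth is at most $3/d^2$. Paley–Zygmund and symmetry therefore give $\Pr(\langle v,s\rangle\ge1/(2\sqrt d))\ge3/32$.

**The bound $G$.** Integrating Assumption 1 along a segment gives
$$|D(y,z)|\le\tfrac12(L_0+L_1\|\nabla f(y)\|)\|z-y\|^2.\tag{4}$$
A gradient step from $x_0$ then shows $\|\nabla f(x_0)\|^2\le2F_0(L_0+L_1\|\nabla f(x_0)\|)$. Hence $\|\nabla f(x_0)\|\le g_0:=\sqrt{2L_0F_0}+2L_1F_0$, and one may take
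$$G=\varepsilon+g_0+100(L_0+L_1g_0)F_0/\varepsilon.$$

**Failure events.** We apply each w.h.p. statement conditionally on the past, and take unions over only $\mathrm{poly}(Z,\Lambda)$ events. For large $C_\Lambda$, the failure probability is below any prescribed inverse polynomial in $Z\Lambda$. An inequality that holds w.h.p. between quantities bounded by $\varepsilon\,\mathrm{poly}(Z)$ thus holds in expectation after adding $\alpha$. Large $C_\Lambda$ also ensures that $J+1$, $m$ and all tournament depths are at most $\Lambda$, and that $\Lambda$ exceeds any required absolute constant.

## B Analysis of the General Algorithm

**Proof of Lemma 3.1.** We integrate $\nabla e_\xi$ along curves. To justify this, first translate the curve by an independent vector uniform in a small ball. By Rademacher's and Fubini's theorems, the chain rule and Assumption 2 then apply at almost every point of the curve. Letting the radius tend to zero and using Fatou's lemma removes the translation.

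Integration along a segment and Minkowski's inequality give the first claim.

For the second, let $s'$ be a uniform unit vector orthogonal to $s$, and put $u_t=s\cos t+s'\sin t$. Then
$$e_\xi(x-hs)-e_\xi(x+hs)=h\int_0^\pi\langle\nabla e_\xi(x+hu_t),\dot u_t\rangle\,dt.$$
Given $(u_t,\xi)$, the vector $\dot u_t$ is uniform on the unit sphere of $u_t^\perp$. Since $p\le2$, the conditional $p$-th moment of the integrand is at most $\|\nabla e_\xi(x+hu_t)\|^p(d-1)^{-p/2}$. Jensen's and Minkowski's inequalities give
$$\mathbb E\,\mathsf n(s)\le\pi h\sigma/\sqrt{d-1}\le5h\sigma/\sqrt d.$$
By the first claim, $\mathsf n$ is $2h\sigma$-Lipschitz. Lévy's inequality with $t=\sqrt{\Lambda/d}$ finishes the proof. ∎

**Proof of Lemma 3.2.** The batch size satisfies $\sigma b^{-1/q}\le\theta/\Lambda$.

(1) The error in one minibatch difference has mean absolute value at most $2\theta\|x-y\|/\Lambda$. By Markov's inequality, it exceeds $\theta\|x-y\|$ with probability at most $1/4$. Apply Hoeffding's inequality to the majority.

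(2) Put $s=v/\|v\|$. On the event $\mathsf n(s)\le7h\sigma\sqrt{\Lambda/d}$, the mean absolute error given $s$ is at most $14h\theta/\sqrt{\Lambda d}\le h\theta/(4\sqrt d)$. Also
$$|f(y+hs)-f(y-hs)-2h\langle\nabla f(y),s\rangle|\le Lh^2\le h\theta/\sqrt d.$$
If $|\langle\nabla f(y),s\rangle|>\theta/\sqrt d$, the true difference therefore has the correct sign and magnitude above $h\theta/\sqrt d$. Conclude as in (1).

(3) Each of at most $\Lambda$ rounds raises the smallest surviving value by at most $2r\alpha/\Lambda$. ∎

**Proof of Lemma 3.3.**

*Cost.* The number $t_{i,\ell}$ is needed with probability at most $2\pi_\ell$. The expected cost, including step 1, is thus
$$\tilde O\Big(\sum_{\ell=0}^J\min\{d,4^\ell\}\big(1+2^{-q\ell}(\sigma/\theta_0)^q\big)\Big)=\tilde O(W),$$
because $q\ge2$ and $4^J\le4G^2/\theta_0^2$.

*A good event.* Assume $\|v\|=1$, and write $g_i=\langle g,u_i\rangle$ and $v_i=\langle v,u_i\rangle$. Every direction that might be tested has the form $s_j-s_{j'}$ with $j\ne j'$, or $u_i-ts_j$ with $t$ in a fixed grid of size $O(\Lambda G/\theta_0)$. Each is almost surely nonzero and has a rotation-invariant law.

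Draw the outcomes of all these tests in advance, at all levels and independently of the $\chi_{i,\ell}$. This does not change the law of the output. W.h.p. all outcomes satisfy Lemma 3.2(2), and for all $i,j$,
$$|g_i|,\ |\langle g,s_j\rangle|\le\|g\|\sqrt{\Lambda/d},\qquad|v_i|\le\sqrt{\Lambda/d},\qquad\max_j\langle g,s_j\rangle\ge\frac{\|g\|}{2\sqrt d}.$$
Fix such a realization. Only the $\chi_{i,\ell}$ remain random.

*The reference direction.* Each test in step 1 loses at most $2\theta_0/\sqrt d$. Since $\|g\|>\alpha\ge8\Lambda\theta_0$,
$$\frac{\|g\|}{4\sqrt d}\le\lambda\le G\sqrt{\Lambda/d}.$$
In particular $|g_i|\le4\sqrt\Lambda\,\lambda\le\Lambda\lambda$.

*Bisection.* Since $\|u_i-ts^*\|\le2\Lambda$, the current interval $[t^-,t^+]$ always satisfies
$$\lambda t^--2\Lambda\theta_\ell/\sqrt d\le g_i\le\lambda t^++2\Lambda\theta_\ell/\sqrt d.$$
At termination $\lambda(t^+-t^-)\le\theta_0\sqrt{\Lambda/d}$, so
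$$|\lambda t_{i,\ell}-g_i|\le3\Lambda\theta_\ell/\sqrt d.\tag{5}$$
This also holds for $\ell=J+1$, because $\theta_{J+1}\ge G$. Hence $\lambda|t_{i,\ell}-t_{i,\ell+1}|\le9\Lambda\theta_\ell/\sqrt d$.

*Subsampling.* The mean of $a$ over the $\chi_{i,\ell}$ telescopes to $\bar a=\sum_it_{i,0}u_i$. By (5), $\|\lambda\bar a-g\|\le3\Lambda\theta_0$. Moreover, $\lambda\langle a-\bar a,v\rangle$ is the sum of the independent centered variables
$$X_{i,\ell}=(\chi_{i,\ell}/\pi_\ell-1)\,\lambda(t_{i,\ell}-t_{i,\ell+1})\,v_i.$$
These vanish when $\pi_\ell=1$, and otherwise $1/\pi_\ell=d/4^\ell$. With $A=9\Lambda^{3/2}\theta_0$, we obtain $|X_{i,\ell}|\le A$ and
$$\sum_{i,\ell}\mathbb EX_{i,\ell}^2\le\sum_{\ell=0}^J\frac d{4^\ell}\cdot\frac{81\Lambda^24^\ell\theta_0^2}d\sum_iv_i^2\le A^2.$$
Bernstein's inequality gives $|\sum X_{i,\ell}|\le\Lambda A$ with probability at least $1-2e^{-\Lambda}$. The total error is at most $12\Lambda^{5/2}\theta_0\le\alpha$. ∎

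**Proof of Lemma 3.4.** The cost is that of $d\Lambda$ sketches and one tournament. Since $y_1=x$, Lemma 3.2(3) gives the first inequality in (1), and hence $P(x,r)\ge-3\alpha$.

Let $\kappa=\alpha/G$ and $Y=(1-\kappa)z+\kappa U$, where $U$ is uniform in $B(x,r)$ and independent of the run. Then $Y$ is uniform in a ball of radius $\kappa r$ contained in $K_1$. By Grünbaum's inequality,
$$\Pr(Y\text{ survives all cuts})\le\big(\kappa^{-1}(1-1/e)^\Lambda\big)^d.\tag{6}$$
So w.h.p. $\langle a_n,Y-y_n\rangle\ge0$ for some $n$.

Given $Y$ and the history before the $n$-th sketch, the vector $Y-y_n$ is fixed. By Lemma 3.3, w.h.p. for every $n$,
$$\langle a_n,Y-y_n\rangle\ge0\quad\Longrightarrow\quad\langle\nabla f(y_n),Y-y_n\rangle\ge-2\alpha r.$$
When $\|\nabla f(y_n)\|\le\alpha$, this implication is trivial.

Since $G\|Y-z\|\le2\alpha r$, some $n$ satisfies $\langle\nabla f(y_n),z-y_n\rangle\ge-4\alpha r$. Equivalently, $f(y_n)\le f(z)+D(y_n,z)+4\alpha r$. The tournament adds $2\alpha r$, which proves (1).

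For (2), we may assume $\nabla f(x)\neq0$. Take $z=x-r\nabla f(x)/\|\nabla f(x)\|$. Then $f(z)\le f(x)-r\|\nabla f(x)\|+Mr^2/2$ and $D(y_n,z)\le2Mr^2$. Substitute into (1), divide by $r$ and take expectations. ∎

## C Stationary Points from Subsampled Comparisons

### C.1 Analysis under average smoothness

**Proof of Theorem 4.1.** If the comparison selects the worse point, the true gap between the two points is at most the absolute error of the minibatch difference. By Lemma 3.1 and von Bahr–Esseen, this error has mean at most $10\eta\sigma b^{-1/q}/\sqrt d\le\eta\varepsilon/(8\sqrt d)$.

Write $g=\nabla f(x_t)$. Inequality (4) and the projection bound give
$$\begin{aligned}\mathbb E[f(x_{t+1})\mid x_t]&\le f(x_t)-\frac{3\eta\|g\|}{4\sqrt d}+\frac{\eta^2}2(L_0+L_1\|g\|)+\frac{\eta\varepsilon}{8\sqrt d}\\&\le f(x_t)-\frac\eta{\sqrt d}\Big(\frac{\|g\|}2-\frac\varepsilon4\Big).\end{aligned}$$
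Summing over $t$ bounds the average gradient norm by $2\sqrt dF_0/(\eta T)+\varepsilon/2\le\varepsilon$. ∎

### C.2 Analysis of the multiscale method

**Lemma C.1 (Negative curvature gives descent).** Let $\varphi\in C^2[-R,R]$, and suppose $\varphi''$ is uniformly within $\omega$ of an affine function. Put
$$\Delta=\varphi(0)-\min\{\varphi(0),\varphi(\pm R/2),\varphi(\pm R)\}.$$
Then $\varphi''\ge-4\Delta/R^2-3\omega$ on $[-R/6,R/6]$.

*Proof.* Let $Q(t)=c_1t+c_2t^2+c_3t^3$, where $c_1=\varphi'(0)$ and $Q''$ is the affine function. Then $|\varphi-\varphi(0)-Q|\le\omega R^2/2$. So $Q\ge-A$ at $\pm R$ and $\pm R/2$, where $A=\Delta+\omega R^2/2$. These four inequalities read
$$|c_1R+c_3R^3|\le c_2R^2+A,\qquad|c_1R+c_3R^3/4|\le c_2R^2/2+2A.$$
The triangle inequality yields $|c_3|R\le2c_2+4A/R^2$. For $|t|\le R/6$ we get $Q''(t)\ge2c_2-|c_3|R\ge-4A/R^2$. Finally, $\varphi''\ge Q''-\omega$. ∎

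**Proof of Theorem 4.2.** The balls $B(z_j,r_j)$ are nested, and $w_j\in B(z_j,r_j)$. Each iteration moves at most $13\delta$, and $13\delta T=52F_0/\varepsilon$. All points used thus lie in $\mathcal B$. An iteration runs $3m$ Steps and one tournament on $O(d\Lambda^2)$ points, which gives the stated cost.

Fix an iteration and condition on $x=x_t$. Define
$$S=\frac{f(x)-f(x_{t+1})}\delta,\qquad\nu=\max\Big\{0,\ \max_{y_{j,n}\ne w_j}\frac{2D(y_{j,n},w_j)}{\|y_{j,n}-w_j\|^2}\Big\}.$$
We always have $|S|\le13G$ and $\nu\le L$, so the convention on failure events applies. The final tournament takes place in $B(x,13\delta)$ and includes $z_0^+$. Therefore
$$P(x,\delta)\le\mathbb ES+27\alpha,\qquad\text{and w.h.p.}\quad S\ge-28\alpha.\tag{7}$$

*Passing to smaller scales.* Split $f(z_j)-f(w_j)$ at $z_j'$. The fair coin gives
$$\mathbb E\,\frac{f(z_j)-f(w_j)}{r_j}=\tfrac12\mathbb EP(z_j,r_{j+1})+\tfrac12\mathbb EP(z_j',r_{j+1})=\mathbb EP(z_{j+1},r_{j+1}).$$
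Given $z_j$, the point $w_j$ is independent of the run that produces $z_j^+$. We may therefore apply (1) to that run with target $w_j$. Since $D(y_{j,n},w_j)\le2\nu r_j^2$,
$$\mathbb EP(z_{j+1},r_{j+1})\le\mathbb EP(z_j,r_j)+2r_j\,\mathbb E\nu+7\alpha.$$
Sum over $j$, and apply (2) at $(z_m,r_m)$, where $Lr_m\le\alpha$. This gives
$$\mathbb E\|\nabla f(\hat x_t)\|\le P(x,\delta)+4\delta\,\mathbb E\nu+17\Lambda\alpha.\tag{8}$$

*Bounding $\nu$ under (C1).* Let $\Gamma=\max_{B(x,\delta)}\|\nabla f\|$, so that $\nu\le\rho_0+\rho_1\Gamma$. If $\rho_1=L_1>0$, the choice of $T$ ensures $L_1\delta\le1/8$. Apply (2) with $M=L_0+L_1\Gamma$:
$$\Gamma\le\|\nabla f(x)\|+M\delta\le P(x,\delta)+7\alpha+4L_0\delta+\Gamma/2.$$
Since $P(x,\delta)+7\alpha\ge0$, for either value of $\rho_1$ we obtain
$$4\delta\nu\le P(x,\delta)+7\alpha+4\rho_0\delta+32\rho_1L_0\delta^2.\tag{9}$$

*Bounding $\nu$ under (C2) or (C3).* Fix a pair $y=y_{j,n}\ne w=w_j$. Put $R=12\delta$, $\tau_0=\|y-w\|\le R/6$ and $\varphi(\tau)=f(w+\tau(y-w)/\tau_0)$. Lemma C.1 applies with $\omega=12H_2\delta$ or $\omega=72H_3\delta^2$, respectively. By Taylor's theorem, for some $\zeta\in[0,\tau_0]$,
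$$2D(y,w)/\tau_0^2=-\varphi''(\zeta)\le4\Delta/R^2+3\omega.$$

The point $w$ is reached from $x$ by Steps whose radii sum to at most $\delta$. By (1), w.h.p. $f(w)\le f(x)+2\alpha\delta$. All five points defining $\Delta$ enter the final tournament, so w.h.p.
$$\Delta\le f(w)-f(x_{t+1})+26\alpha\delta\le\delta(S+28\alpha).$$
These bounds hold simultaneously for all pairs. Using $S+28\alpha\ge0$ from (7) and taking expectations,
$$4\delta\,\mathbb E\nu\le\mathbb ES+29\alpha+12\omega\delta.\tag{10}$$

*Choice of radius.* Combining (7) and (8) with (9) or (10) gives
$$\mathbb E\|\nabla f(\hat x_t)\|\le2\,\mathbb ES+C\Lambda\alpha+C\mathcal E$$
for an absolute constant $C$. Here $\mathcal E$ is $\rho_0\delta+\rho_1L_0\delta^2$, $H_2\delta^2$ or $H_3\delta^3$ in the three cases. Averaging over $t$ and telescoping,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\hat x_t)\|\le\frac{2F_0}{\delta T}+\frac{C\varepsilon}\Lambda+C\mathcal E.$$
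The first term equals $\varepsilon/2$, and the second is at most $\varepsilon/4$. Since $\delta\le4F_0/(C_T\varepsilon\mathcal T)$, the third is at most $\varepsilon/4$ for large $C_T$. ∎

## D Nonsmooth Case: Convergence Proof

**Lemma D.1 (Probe).** A probe $y$ of $w$ satisfies
$$\mathbb E\,\langle-\nabla f(y),w\rangle_+\le\Big(\frac{f(x)-f(x+\delta w)}\delta\Big)_++3\Lambda\alpha.$$

*Proof.* For $I=[\tau,\tau']$, let $\psi(I)=(f(x+\tau w)-f(x+\tau'w))/(\tau'-\tau)$. This is the average of $\psi$ over the two halves of $I$.

Suppose both votes satisfy Lemma 3.2(1). A half with answer $+1$ has $\psi\le\alpha$. If there is no such half, both halves have $\psi\ge-\alpha$, and hence $\psi_+\le\psi+\alpha$. A uniformly chosen half then has expected $\psi_+$ at most $\psi(I)+\alpha$.

Including the failure event, each halving raises $\mathbb E\psi_+$ by at most $2\alpha$. The final interval $I$ has $L|I|\le\alpha$, so $\langle-\nabla f(y),w\rangle\le\psi(I)+\alpha$. ∎

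**Proof of Theorem 5.1.** Since $\delta T\le81F_0/\varepsilon$, all points lie in $\mathcal B$. Each iteration costs $\tilde O(dW)$.

Condition on $x=x_t$, and put $\gamma=\|\nabla f(x)\|_\delta$ and $S=(f(x)-f(x_{t+1}))/\delta$. Since $w_1=0$, we always have $\mathbb ES\ge-3\alpha$.

Suppose $\gamma\ge\varepsilon/2$. Let $u^*$ be the unit vector opposite to the minimum-norm element of $\partial_\delta f(x)$. Then $\langle\nabla f(y),u^*\rangle\le-\gamma$ on $B(x,\delta)$. Let $Y=(1-\kappa)u^*+\kappa U$, where $\kappa=\alpha/G$ and $U$ is uniform in $B(0,1)$ and independent of the run. Then $\langle\nabla f(y),Y\rangle\le-\gamma+2\alpha$ on $B(x,\delta)$. As in (6), w.h.p. some cut removes $Y$.

Call $w_n$ *poor* if $f(x)-f(x+\delta w_n)\le\gamma\delta/20$. We show that w.h.p. no cut at a poor $w_n$ removes $Y$. Condition on $Y$ and the history before round $n$, and suppose $w_n$ is poor.

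Lemma D.1 bounds $\mathbb E\langle-\nabla f(y^k),w_n\rangle_+$ by $\gamma/20+3\varepsilon/\Lambda\le\gamma/16$. By Markov's and Hoeffding's inequalities, w.h.p. at least half of the probes satisfy $\langle\nabla f(y^k),w_n\rangle\ge-\gamma/4$.

Every probe has gradient norm at least $\gamma>\alpha$. Apply Lemma 3.3 with $v=Y$ and with $v=w_n$. W.h.p. there are $\lambda_k>0$ such that
$$\lambda_k\langle a^k,Y\rangle\le-\tfrac34\gamma\ \text{ for all }k,\qquad\lambda_k\langle a^k,w_n\rangle\ge-\tfrac13\gamma\ \text{ for at least half of the }k.$$
In the first branch of step 2, $\langle a,Y\rangle<0\le\langle a,w_n\rangle$. In the second branch, $\langle a,w_n\rangle=-1$. There, every ratio $\langle a^k,Y\rangle/|\langle a^k,w_n\rangle|$ is negative and at least half are at most $-9/4$, so $\langle a,Y\rangle\le-9/8$. In both branches $\langle a,Y-w_n\rangle<0$, and the cut keeps $Y$.

Consequently, w.h.p. some $w_n$ is not poor, and the tournament gives $\mathbb ES\ge\gamma/20-3\alpha$. Whether or not $\gamma\ge\varepsilon/2$, we have shown
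$$\gamma\le20\,\mathbb ES+60\alpha+\varepsilon/2.$$
Averaging over $t$ gives the bound $20F_0/(\delta T)+60\alpha+\varepsilon/2\le\varepsilon$. ∎

**Proof of Corollary 5.2.** Let $\zeta$ be uniform in $B(0,\tau)$ with $\tau=\min\{\delta/2,F_0/G\}$. The shifted samples $f_\xi(\cdot+\zeta)$ have mean $\tilde f=\mathbb Ef(\cdot+\zeta)$.

For a $G$-Lipschitz $f$, it is known [22] that $\tilde f$ is $G$-Lipschitz, that $|\tilde f-f|\le G\tau$, that $\nabla\tilde f$ is $O(\sqrt d\,G/\tau)$-Lipschitz, and that $\nabla\tilde f(x)\in\partial_\tau f(x)$.

The shifted problem thus satisfies Assumption 1 with $L_1=0$ and Assumption 2 with $\sigma=2G$. Its initial gap is at most $2F_0$, because $\inf\tilde f\ge\inf f$. Also $\partial_{\delta/2}\tilde f(x)\subseteq\partial_\delta f(x)$. Apply Theorem 5.1 to $\tilde f$ with radius $\delta/2$. Here $W=O((G/\varepsilon)^q)$, and the smoothness constant enters only through $\Lambda$. ∎
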